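# A superpolynomial evaluation lower bound for low-storage, finite-precision methods for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free conjugate gradient projection methods are popular for monotone equations because they store a few vectors instead of a matrix. We prove that this saving has a superpolynomial cost at high accuracy. Consider a monotone, 1-Lipschitz mapping on $\mathbb R^n$ with a zero in the unit ball, a residual tolerance $\varepsilon$, and $\lambda=\log_2(1/\varepsilon)$. With $O(n^2(\lambda+\log n))$ bits of storage, $O(n^2\lambda)$ evaluations suffice. We show that every randomized method keeping at most $n^2\lambda/s$ bits between evaluations needs at least $s^{(\log_2 s)/300}$ evaluations in the worst case. Here $s$ lies between an absolute constant and $\min\{n,\lambda\}$, $n\le 2^{\sqrt\lambda}$, and the trial points have at most about $2^{\sqrt\lambda}$ binary digits on each side of the binary point. Under this precision restriction, no method with $O(n^2\lambda^{1-\theta})$ bits, for fixed $\theta>0$, has an evaluation bound polynomial in $n$ and $\lambda$. The result covers all choices of conjugate parameters, line searches and limited-memory updates, and it also holds for fixed points of Euclidean contractions.

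**Keywords** Monotone equations · Derivative-free projection method · Limited memory · Oracle complexity · Lower bound

**Mathematics subject classification (2010)** 65H10 · 90C60 · 47H05

## 1 Introduction

We study how many function evaluations are needed to solve

$$F(x)=0,\quad x\in\mathcal C, \tag{1}$$

where $\mathcal C\subset\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone:

$$(F(x)-F(y))^\top(x-y)\ge0,\quad\forall x,y\in\mathbb R^n. \tag{2}$$

Large instances of (1) are commonly treated by combining the hyperplane projection step of Solodov and Svaiter [1] with a spectral [2], conjugate gradient [3] or limited-memory BFGS [4] direction. These methods keep a few vectors and no matrix, and much of their design aims to recover the benefit of a matrix without storing one. For example, Yin et al. [5] construct a hybrid three-term direction close to the memoryless BFGS direction [6, 7], and they suggest this closeness as one reason for its good performance.

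Methods that do store a matrix have a guarantee of a different kind. Ellipsoid methods solve monotone problems to accuracy $\varepsilon$ with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$, regardless of conditioning [8–10]. This raises the question of whether some low-storage method, perhaps with a much better direction than those known, can have the same guarantee.

Woodworth and Srebro [11] posed the corresponding question for convex minimization. Marsden et al. [12] proved the first tradeoff between memory and evaluations for that problem. It was strengthened by Blanchard, Zhang and Jaillet [13], Chen and Peng [14], and recently Menart, Nikolov and Shamir [15]. All these lower bounds are polynomial in $n$. Superpolynomial bounds are known for the feasibility problem, by the work of Blanchard [16] and of Yu and Blanchard [17]. There the oracle may return any separating hyperplane, and its answers need not be the values of a monotone or continuous mapping, so those bounds do not apply to (1). We are not aware of an earlier superpolynomial tradeoff for monotone equations or for Euclidean contractions.

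In this paper, we answer the question for (1) in the negative, for methods working in finite precision. Put $\lambda=\log(1/\varepsilon)$, and normalize the Lipschitz constant and the bound on the norm of a solution to 1. A matrix at working precision occupies about $n^2\lambda$ bits. Theorem 2 shows that

$$\text{storage}\le n^2\lambda/s\ \text{ bits}\quad\Longrightarrow\quad\text{evaluations}\ge s^{(\log s)/300}.$$

This holds for randomized methods when $s_0\le s\le\min\{n,\lambda\}$ for an absolute constant $s_0$, $n\le2^{\sqrt\lambda}$, $\mathcal C$ contains the unit ball, and the trial points lie on a grid with at most about $2^{\sqrt\lambda}$ binary digits on each side of the binary point. For instance, when $n=\lceil\lambda\rceil$, a method storing a fixed number of vectors with $O(\lambda)$ bits per entry needs $n^{\Omega(\log n)}$ evaluations, whereas a method storing a matrix needs $O(n^3)$. The bound is quasi-polynomial in $\lambda$ and concerns very small $\varepsilon$. Our hard mappings are not constructed as gradients, so we do not settle the question for convex minimization.

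The proof borrows three ideas. Robustly independent queries were used in [12] to measure what a small memory can reproduce. A recursion over nested layers appears in [16]. Gaussian conditioning for adaptive matrix–vector products is used in [18]. The new ingredient is a random perturbation that preserves monotonicity and hides each layer behind the preceding ones at every admissible length scale.

Section 2 gives the model and the idea of the construction. Section 3 records the upper bound with matrix storage, and Section 4 proves the lower bound. Section 5 contains applications, and Section 6 concludes.

**Notation** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_H=(x^\top Hx)^{1/2}$. We write $\log$ for the logarithm to base 2 and $e_i$ for a coordinate vector. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Motivation and model

The method of [5] uses directions of the form

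$$d_k=-F_k+\beta_kd_{k-1}+\theta_k(F_k-F_{k-1}),\qquad F_k=F(x_k),$$

followed by a line search and a projection. Whatever formulas define $\beta_k$, $\theta_k$ and the steplength, only a fixed number of vectors passes from one evaluation to the next. The following model, adapted from [11], restricts only the amount of this information and the precision of the trial points.

**Definition 1** Let $M,B,T$ be positive integers, and let

$$\mathcal X=\{x\in2^{-B}\mathbb Z^n:\ \|x\|_\infty\le2^B\}.$$

A deterministic *$(M,B,T)$-method* has an initial state $\xi_0\in\{0,1\}^M$ and performs

$$x_t=\mathcal Q_t(\xi_{t-1})\in\mathcal X,\qquad \xi_t=\mathcal U_t(\xi_{t-1},F(x_t))\in\{0,1\}^M,\qquad t=1,\dots,T,$$

where $\mathcal Q_t$ and $\mathcal U_t$ are arbitrary Borel maps. In a randomized method, $\xi_0$ and these maps depend measurably on a random seed independent of $F$. The method *finds an $\varepsilon$-solution* if some $x_t$ satisfies $\|F(x_t)\|\le\varepsilon$ and $\operatorname{dist}(x_t,\mathcal C)\le\varepsilon$.

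**Remark 1** The values $F(x_t)$ are exact. The counter $t$, the seed, the description of $\mathcal C$ and all work between two evaluations are free. A binary floating-point number with a $p$-bit significand and an $e$-bit exponent is an admissible coordinate for $B=2^e+p$.

We use the following assumptions.

(A1) Problem (1) has a solution $x^*$ with $\|x^*\|\le1$.

(A2) The mapping $F$ satisfies (2), and $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y$.

The construction starts from a symmetric matrix $H\succeq I$ with widely separated levels $h_1\gg h_2\gg\cdots$. For the linear mapping $Hx$, a finite difference gives an exact product with $H$, so it carries information about all levels. We therefore add a perturbation whose change along a difference $\Delta$ is at most $\|\Delta\|_H/16$. Since $H\succeq I$, the sum remains monotone.

Along a typical $\Delta$, the perturbation may have size about $\sqrt{h_1}\|\Delta\|$, while the second level contributes only about $h_2\|\Delta\|$. Suppose that $h_2\ll\sqrt{h_1}$ and that the perturbation is random at every length scale. Then the second level is hidden unless $\Delta$ almost lies in the kernel of the first. There is room for about $\log\lambda$ levels related in this way.

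A small memory can retain only a few independent kernel vectors. Producing them for one level takes many more kernel vectors of the preceding level, and so the costs multiply.

## 3 Convergence property with matrix storage

For comparison, we first record a polynomial bound in the model of Definition 1. The method is the extragradient ellipsoid method of [10], with rounding added.

We use standard facts on the minimum-volume ellipsoid containing a convex body [19]. Shrinking it by the factor $n$ about its center gives a subset of the body. For a half of an ellipsoid $E$, its volume is at most $e^{-1/(4n)}\operatorname{vol}E$.

Put $\mathcal C_0=\{y:\|y\|\le2,\ \operatorname{dist}(y,\mathcal C)\le\varepsilon/2\}$. If a convex body in $\mathcal C_0$ contains a ball of radius $0.4\varepsilon$, then its minimum-volume ellipsoid has its center in $\mathcal C_0$ and its semiaxes in $[0.4\varepsilon,2n]$. Enlarge this ellipsoid by the factor $1+1/(16n^2)$, and round its center and shape matrix to $O(\log(n/\varepsilon))$ bits per entry. With a large enough constant, the resulting *rounded ellipsoid* contains the original one, has at most $e^{1/(8n)}$ times its volume, and has its center within $\varepsilon$ of $\mathcal C$.

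**Algorithm 1**

**Step 0.** Let $E_0$ be the rounded ellipsoid of $\mathcal C_0$. Set $k:=0$.

**Step 1.** Evaluate $F$ at the center $x_k$ of $E_k$. Stop if $\|F_k\|\le\varepsilon$.

**Step 2.** Choose $z_k\in\mathcal X$ with $\|z_k-x_k+F_k/2\|\le\varepsilon/100$, and evaluate $F(z_k)$.

**Step 3.** Let $E_{k+1}$ be the rounded ellipsoid of $\{y\in E_k\cap\mathcal C_0:F(z_k)^\top(y-x_k)\le0\}$. Set $k:=k+1$ and go to Step 1.

**Theorem 1** *Suppose that (A1)–(A2) hold and $0<\varepsilon\le1/2$. Algorithm 1 finds an $\varepsilon$-solution with $M=O(n^2\log(n/\varepsilon))$, $B=O(\log(n/\varepsilon))$ and $T=O(n^2\log(1/\varepsilon))$.*

*Proof* If $\|F_k\|>\varepsilon$, then $\|F(z_k)-F_k\|\le0.51\|F_k\|$. Hence $F(z_k)\ne0$, and its angle with $F_k$ has cosine at least $0.86$. By (2),

$$F(z_k)^\top(x_k-x^*)\ge F(z_k)^\top(x_k-z_k)\ge0.4\,\varepsilon\|F(z_k)\|.$$

Every cut therefore retains the ball of radius $0.4\varepsilon$ about $x^*$, and this ball lies in $\mathcal C_0$. Each iteration multiplies the volume by at most $e^{-1/(8n)}$, which gives the bound on $T$. Only $E_k$ and $z_k$ are kept between evaluations. □

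## 4 Lower bound with low storage

### 4.1 A rough Gaussian field

For $p$ in any Euclidean space, define

$$\varphi(p)=\int_0^\infty\big(1-e^{-t^2\|p\|^2/2}\big)\rho(t)\,dt,\qquad\rho(t)=\frac1{t^3(1+\ln^2t)}.$$

Since $\int_0^\infty t^2\rho(t)\,dt=\pi$, differentiation under the integral gives the dimension-free bounds

$$\varphi(p)\le\tfrac\pi2\|p\|^2,\qquad\|\nabla^2\varphi(p)\|\le\pi,\qquad\|\nabla^3\varphi(p)\|=O(1/\|p\|)\quad(p\neq0). \tag{3}$$

For the last bound, put $\tau=t^2\|p\|^2$. The third derivative of $e^{-t^2\|p\|^2/2}$ has norm at most $t^2\|p\|^{-1}(3\tau+\tau^2)e^{-\tau/2}$.

Given points $u_0,\dots,u_r$ and real coefficients $c_0,\dots,c_r$ with sum zero, put

$$V(c)=-\sum_{i,j}c_ic_j\varphi(u_i-u_j)=\mathbb E\,V_g(c),\qquad V_g(c)=\int_0^\infty\Big|\sum_jc_je^{\mathrm it\,g^\top u_j}\Big|^2\rho(t)\,dt, \tag{4}$$

where $g$ is a standard Gaussian vector. In particular, $V(c)\ge0$.

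Let $\|c\|_*$ be the infimum of $\sum_{i,j}|b_{ij}|\,\|u_i-u_j\|$ over all representations $c=\sum_{i,j}b_{ij}(e_i-e_j)$. Directly from this definition,

$$|v_i-v_j|\le\ell\|u_i-u_j\|\ \ \forall i,j\quad\Longrightarrow\quad|c^\top v|\le\ell\|c\|_*. \tag{5}$$

Part (i) of the next lemma is a local nondeterminism estimate, in the spirit of [20]. Part (ii) shows that $V$ is stable under small relative changes of the differences between the points.

**Lemma 1** *Let $u_0,\dots,u_r$ be distinct, and let $Z\ge\max\{2,r+1\}$ satisfy $\big|\ln\|u_i-u_j\|\big|\le Z$ for $i\ne j$. Let $c$ have sum zero.*

*(i) We have $\|c\|_*^2\le O(Z^8)\,V(c)$.*

*(ii) Suppose that $0<\delta\le10^{-3}$ and $\|(u_i'-u_j')-(u_i-u_j)\|\le\delta\|u_i-u_j\|$ for all $i,j$. Then the form $V'$ of the points $u_i'$ satisfies $|V'(c)-V(c)|\le O(\sqrt\delta)\,\|c\|_*^2$.*

*Proof* (i) By a union bound over at most $Z^2/2$ pairs, with probability at least $1/2$ we have

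$$\frac{\|u_i-u_j\|}{2Z^2}\le|g^\top(u_i-u_j)|\le Z^2\|u_i-u_j\|,\quad\forall i,j.$$

Fix such a $g$, and relabel the points so that $\alpha_i=g^\top u_i$ increases. Put $\ell_i=\alpha_{i+1}-\alpha_i$ and $S_i=c_0+\dots+c_i$. The step function $S(\alpha)=\sum_{\alpha_j\le\alpha}c_j$ has compact support, and its Fourier transform satisfies $|\widehat S(t)|=|\sum_jc_je^{\mathrm it\alpha_j}|/|t|$.

Let $\psi$ be the symmetric tent function of height 1 on $[\alpha_i,\alpha_{i+1}]$. Then $|\widehat\psi(t)|\le\ell_i\min\{1,8(t\ell_i)^{-2}\}$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\frac{|S_i|\ell_i}2=\Big|\int S\psi\Big|\le\frac{V_g(c)^{1/2}}\pi\Big(\int_0^\infty|\widehat\psi(t)|^2\,t(1+\ln^2t)\,dt\Big)^{1/2}=O(1+|\ln\ell_i|)\,V_g(c)^{1/2}.$$

Here $1+|\ln\ell_i|=O(Z)$. Since $c=\sum_{i<r}S_i(e_i-e_{i+1})$, it follows that

$$\|c\|_*\le2Z^2\sum_{i<r}|S_i|\ell_i=O(Z^4)\,V_g(c)^{1/2}.$$

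Squaring and averaging over these $g$ proves (i).

(ii) Let $d=u_i-u_j$, $f=u_k-u_l$ and $p=u_j-u_l$. The bilinear form associated with $V$ satisfies

$$V(e_i-e_j,e_k-e_l)=\int_0^1\!\!\int_0^1d^\top\nabla^2\varphi(p+\tau d-\tau'f)\,f\,d\tau\,d\tau'.$$

Put $\ell=\max\{\|p\|,\|d\|,\|f\|\}$. Passing to the primed points changes $d$ and $f$ by a relative amount at most $\delta$, and it moves the argument of $\nabla^2\varphi$ by at most $3\delta\ell$. Where this argument has norm at least $6\sqrt\delta\,\ell$, the Hessian changes by $O(\sqrt\delta)$, by (3).

The remaining pairs $(\tau,\tau')$ have measure at most $48\sqrt\delta$. Indeed, if $\max\{\|d\|,\|f\|\}\ge\ell/4$, this follows by integrating first along the longer of the two vectors. Otherwise, the argument always has norm at least $\ell/2$, and no pairs remain.

Since the Hessian is bounded, the bilinear form changes by $O(\sqrt\delta)\|d\|\|f\|$. Expanding $c$ in any of its representations proves (ii). □

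### 4.2 The random equations

For the rest of this section, $\lambda=\log(1/\varepsilon)$ and

$$s_0\le s\le\min\{n,\lambda\},\qquad\max\{n,B\}\le2^{\sqrt\lambda}, \tag{6}$$

where $s_0$ is a sufficiently large absolute constant. Define the integers

$$R=\lfloor s^{1/10}\rfloor,\quad D=\lfloor\log_4R\rfloor,\quad m=\Big\lfloor\frac n{4D}\Big\rfloor,\quad k=\Big\lfloor\frac m{12R^2}\Big\rfloor,\quad K=3R^2k,\quad q=\Big\lfloor\frac m8\Big\rfloor,$$

and put $T_j=\lfloor k/3\rfloor R^j$ and $N=T_D$. There will be $D$ levels of rank $m$, and each will multiply the cost by $R$. Define also

$$h_1=2^{\lambda/2},\quad h_{j+1}=h_j^{1/4},\quad h=h_{D+1},\quad a=3\sqrt n,\quad\sigma=\frac1{128n\sqrt B},\quad L=\frac1{16\varepsilon},\quad Z=2^{3\sqrt\lambda}.$$

For large $s_0$, condition (6) implies

$$\frac n{100DR^2}\le k\le\frac n8,\qquad q\ge\frac n{50D},\qquad K+k\le\frac m2,\qquad\max\{2N+1,n,1/\sigma\}\le Z, \tag{7}$$

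$$\log h\ge\frac\lambda{2R}\ge\frac{\lambda^{0.9}}2,\qquad a^K\le h^{k/4}. \tag{8}$$

The last inequality holds because $3R^2\log a=O(\lambda^{0.7})$. Note that $h$ exceeds any fixed power of $Z$ once $s_0$ is large.

Let $A_1,\dots,A_D$ be independent $m\times n$ matrices with independent standard Gaussian entries. Put

$$H_j=I+\sum_{i=1}^jh_iA_i^\top A_i,\qquad H=H_D,\qquad\Lambda x=\big(x,\sqrt{h_1}A_1x,\dots,\sqrt{h_D}A_Dx\big).$$

Thus $H_0=I$ and $\|\Lambda x\|=\|x\|_H\ge\|x\|$.

Given these matrices, let $G:\mathcal X\to\mathbb R^n$ have independent centered Gaussian coordinates, each with covariance

$$\Gamma(x,x')=\varphi(\Lambda x)+\varphi(\Lambda x')-\varphi(\Lambda x-\Lambda x').$$

This kernel is positive semidefinite by (4), and $G(0)=0$. Our mappings are

$$\Phi(x)=Hx+\sigma G(x),\qquad F^{(l)}(x)=\frac{\Phi(x)-e_l/2}L,\quad l=1,\dots,n.$$

Let $\mathcal G$ be the event that $\|A_j\|\le a$ for all $j$ and

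$$\sigma\|G(x)-G(x')\|\le\tfrac1{16}\|x-x'\|_H,\quad\forall x,x'\in\mathcal X. \tag{9}$$

**Lemma 2** *We have $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, the field $G$ extends to $\mathbb R^n$ so that (9) holds everywhere. Each $F=F^{(l)}$ then satisfies*

$$(F(x)-F(x'))^\top(x-x')\ge\max\big\{15\varepsilon\|x-x'\|^2,\ \|F(x)-F(x')\|^2\big\}. \tag{10}$$

*In particular, $F$ satisfies (A2). It has a unique zero, which lies in the unit ball.*

*Proof* The standard Gaussian norm bound [21] gives $\mathbb P(\|A_j\|>3\sqrt n)\le e^{-n/2}$, and $De^{-n/2}\le1/4$.

By (3), each coordinate of $G(x)-G(x')$ has variance at most $\pi\|x-x'\|_H^2$. Since $|\mathcal X|\le2^{(2B+2)n}$, the probability that some coordinate of some increment exceeds $\sqrt{18\pi Bn}\,\|x-x'\|_H$ in modulus is at most $2n|\mathcal X|^2e^{-9Bn}\le1/4$. Otherwise, (9) holds. Hence $\mathbb P(\mathcal G)\ge1/2$.

Kirszbraun's theorem [22] states that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. This gives the extension.

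Write $\Delta=x-x'$ and $y=\Phi(x)-\Phi(x')$. From (9) and $H\succeq I$,

$$y^\top\Delta\ge\tfrac{15}{16}\|\Delta\|_H^2,\qquad\|y\|\le\tfrac{17}{16}\|H\|^{1/2}\|\Delta\|_H. \tag{11}$$

Moreover, $\|H\|\le1+9nD\,2^{\lambda/2}\le L/2$. These estimates give (10). A continuous strongly monotone mapping has a unique zero $x^*$. Taking $x=x^*$ and $x'=0$ in (11) gives $\|x^*\|\le8/15$. □

For distinct nonzero $x_1,\dots,x_r\in\mathcal X$, let $p_H(y_1,\dots,y_r)$ be the Gaussian density of $(\Phi(x_1),\dots,\Phi(x_r))$ given the matrices. It exists by Lemma 1(i) and (5). We always set $x_0=y_0=0$, and the density of the empty sequence is 1.

**Lemma 3** *Suppose that $\|A_j\|\le a$ for all $j$, that $r\le2N$, and that*

$$\|(y_i-Hx_i)-(y_t-Hx_t)\|\le\tfrac1{16}\|x_i-x_t\|_H,\quad0\le i,t\le r. \tag{12}$$

*Let $\widetilde H$ and $\widetilde\Lambda$ be formed from another family of matrices. Suppose that every difference $\Delta=x_i-x_t$ satisfies*

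$$\max\big\{\|(H-\widetilde H)\Delta\|,\ \|(\Lambda-\widetilde\Lambda)\Delta\|\big\}\le\delta\|\Delta\|_H,\qquad\delta=a^2h^{-1/2}. \tag{13}$$

*Then $|\ln p_H(y_1,\dots,y_r)-\ln p_{\widetilde H}(y_1,\dots,y_r)|\le1/(8N)$.*

*Proof* The distances between the points $u_i=\Lambda x_i$ lie in $[2^{-B},2^{B+1}\sqrt{nL}]$, so Lemma 1 applies with our $Z$. Let $\Gamma$ and $\widetilde\Gamma$ be the two $r\times r$ covariance matrices of one coordinate of the field. For $c\in\mathbb R^r$, extended by $c_0=-\sum_{i\ge1}c_i$, we have $c^\top\Gamma c=V(c)$. The two parts of Lemma 1 give

$$(1-\zeta)\Gamma\preceq\widetilde\Gamma\preceq(1+\zeta)\Gamma,\qquad\zeta=O(Z^8\sqrt\delta)\le1/2.$$

Fix a coordinate $l$, and put

$$v_i=\sigma^{-1}(y_i-Hx_i)_l,\qquad b_i=\sigma^{-1}\big((H-\widetilde H)x_i\big)_l.$$

By (7), (12) and (13), these vectors satisfy the hypothesis of (5) with $\ell=Z$ and $\ell=\delta Z$, respectively. Therefore

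$$v^\top\Gamma^{-1}v=\sup_{c\ne0}\frac{(c^\top v)^2}{c^\top\Gamma c}=O(Z^{10}),\qquad b^\top\Gamma^{-1}b=O(\delta^2Z^{10}).$$

It follows that

$$|\ln\det\widetilde\Gamma-\ln\det\Gamma|=O(Z\zeta),\qquad\big|(v+b)^\top\widetilde\Gamma^{-1}(v+b)-v^\top\Gamma^{-1}v\big|=O((\zeta+\delta)Z^{10}).$$

Summing over the $n\le Z$ coordinates bounds the difference of the log-densities by $O(Z^{19}\sqrt\delta)$. This is at most $1/(8N)$ by (7) and (8). □

### 4.3 Chains of differences

**Definition 2** Let $0\le j\le D$ and $X\subset\mathcal X$. A *$j$-chain in $X$* is a sequence $\Delta_1,\dots,\Delta_r$ of differences of points of $X$ such that

$$\operatorname{dist}\big(\Delta_i,\operatorname{span}\{\Delta_1,\dots,\Delta_{i-1}\}\big)>h_{j+1}^{-3/2}\|\Delta_i\|_{H_j},\quad i=1,\dots,r.$$

The members of a $j$-chain are linearly independent and almost lie in the kernels of $A_1,\dots,A_j$. Every subsequence of a $j$-chain is a $j$-chain.

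The next lemma shows that a short $j$-chain cannot be produced without a long $(j-1)$-chain, even with unlimited storage.

**Lemma 4** *Let $1\le j\le D$. Suppose that a deterministic Borel procedure evaluates $\Phi$ at no more than $2N$ adaptively chosen points of $\mathcal X$. Let $X$ consist of these points and $0$. Then*

$$\mathbb P\big(\mathcal G\text{ holds, and }X\text{ has a }j\text{-chain of length }k\text{ but no }(j-1)\text{-chain of length }K\big)\le h^{-kq/4}.$$

*Proof* We may assume that the procedure skips the origin and repeated points. Denote its points by $x_t$ and the answers by $y_t$, and write $A=A_j$. Let $\mathcal E$ be the event that $\|A_i\|\le a$ for all $i$, that (12) holds, and that $X$ has the two stated chain properties. This event depends only on the matrices and the answers, and it contains the event in the lemma. We bound its probability by comparison with a simulated experiment.

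*The simulated experiment.* Sample the matrices as before, and start with $W=\{0\}$. After $x_t$ is chosen, look in a fixed order for a difference $\Delta$ of $x_0,\dots,x_t$ with

$$\operatorname{dist}(\Delta,W)>h_j^{-3/2}\|\Delta\|_{H_{j-1}},$$

and replace $W$ by $W+\mathbb R\Delta$. Repeat until there is no such difference or $\dim W=K$. The differences added over the whole experiment form a $(j-1)$-chain.

Call the resulting space $W_t$, and let $\Pi_t$ be the orthogonal projector onto $AW_t$. Form $\widetilde H_t$ and $\widetilde\Lambda_t$ by replacing $A$ with $\Pi_tA$. Draw $y_t$ from the conditional density

$$\frac{p_{\widetilde H_t}(y_1,\dots,y_t)}{p_{\widetilde H_t}(y_1,\dots,y_{t-1})}. \tag{14}$$

Denote the law of this experiment by $\widetilde{\mathbb P}$. In the real experiment, the conditional density of $y_t$ is (14) with $H$ in place of $\widetilde H_t$, because $x_t$ is determined by the earlier answers.

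*Comparison of the experiments.* On $\mathcal E$, the dimension of $W$ never reaches $K$. Hence every difference $\Delta$ of $x_0,\dots,x_t$ satisfies $\operatorname{dist}(\Delta,W_t)\le h_j^{-3/2}\|\Delta\|_H$. Since $(I-\Pi_t)A$ vanishes on $W_t$,

$$\|(H-\widetilde H_t)\Delta\|=h_j\|A^\top(I-\Pi_t)A\Delta\|\le a^2h_j^{-1/2}\|\Delta\|_H,$$

$$\|(\Lambda-\widetilde\Lambda_t)\Delta\|=\sqrt{h_j}\,\|(I-\Pi_t)A\Delta\|\le ah_j^{-1}\|\Delta\|_H.$$

Thus Lemma 3 applies to both the numerator and the denominator of (14). Multiplying over at most $2N$ steps shows that, on $\mathcal E$, the real density of the answers is at most $e^{1/2}$ times the simulated density. Consequently,

$$\mathbb P(\mathcal E)\le2\,\widetilde{\mathbb P}(\mathcal E). \tag{15}$$

*A lower bound on a volume.* We now work in the simulated experiment. Fix a list of $k$ pairs of indices in $\{0,\dots,2N\}$. There are at most $Z^{2k}$ such lists. When the procedure stops, add the corresponding differences to $W$ one at a time, ignoring those that are undefined or already in the span.

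Let $w_1,\dots,w_r$ be the orthonormal vectors obtained by the Gram–Schmidt process from all the additions, in order. Then $r\le K+k\le m/2$. Put

$$d_i=\operatorname{dist}\big(Aw_i,\operatorname{span}\{Aw_1,\dots,Aw_{i-1}\}\big).$$

Condition on the matrices other than $A$ and on the independent randomness used to sample (14). Each time $w_i$ is added, reveal $Aw_i$ and then $A^\top Aw_i$. These products determine the matrices $\Pi_tA$. Hence the decision to add another vector, and that vector itself, depend only on products already revealed.

Each revelation consists of linear functionals of $A$ chosen from earlier information. Orthogonal components of a standard Gaussian vector are independent. By induction, the block of $A$ from $\{w_1,\dots,w_{i-1}\}^\perp$ to $\{Aw_1,\dots,Aw_{i-1}\}^\perp$ is therefore still standard Gaussian just before $Aw_i$ is revealed. So $d_i^2$ is conditionally chi-squared with $\nu=m-i+1\ge m/2$ degrees of freedom, and

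$$\widetilde{\mathbb E}\big[d_i^{-2q}\mid\text{past}\big]=\frac1{(\nu-2)(\nu-4)\cdots(\nu-2q)}\le1.$$

Iterated conditioning gives $\widetilde{\mathbb E}\prod_{i\le r}d_i^{-2q}\le1$. By Markov's inequality,

$$\widetilde{\mathbb P}\Big(\prod_{i\le r}d_i\le h^{-k/4}\Big)\le h^{-kq/2}. \tag{16}$$

*An upper bound on the same volume.* Suppose that $\|A\|\le a$ and that the fixed list gives a $j$-chain $\Delta_1,\dots,\Delta_k$, with span $Y$. Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors. Definition 2, the identity $h_j^{1/2}=h_{j+1}^2$ and Hadamard's inequality give

$$\operatorname{vol}(\Delta_1,\dots,\Delta_k)\ge\prod_{i=1}^kh_{j+1}^{1/2}\|A\Delta_i\|\ge h^{k/2}\operatorname{vol}(A\Delta_1,\dots,A\Delta_k).$$

Hence $A$ multiplies volumes in $Y$ by at most $h^{-k/2}$.

The product $\prod_id_i$ is the factor by which $A$ multiplies volumes in $\operatorname{span}\{w_1,\dots,w_r\}$. This space contains $Y$ with codimension at most $K$. Computing the factor in an orthonormal basis that begins with a basis of $Y$, and using (8), we obtain

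$$\prod_{i\le r}d_i\le h^{-k/2}a^K\le h^{-k/4}.$$

Now (15), (16) and a union bound over the lists give $\mathbb P(\mathcal E)\le2Z^{2k}h^{-kq/2}\le h^{-kq/4}$. □

The probability in Lemma 4 is small enough to allow a union bound over all memory states. This is the only place where the storage restriction is used.

**Lemma 5** *Apply a deterministic $(M,B,N)$-method with $M\le n^2\lambda/s$ to $\Phi$. The probability that $\mathcal G$ holds and that the trial points, together with $0$, contain a $D$-chain of length $k$ is less than $1/6$.*

*Proof* A *$j$-run* is the set consisting of $0$ and the points generated in $T_j$ consecutive steps, starting from any state in $\{0,1\}^M$ at any time $t\le N-T_j$. There are at most $N2^M$ ways to start a $j$-run.

For two fixed starts, executing the two runs one after the other is a procedure to which Lemma 4 applies. By (7) and (8),

$$\frac{kq}4\log h\ge\frac{n^2\lambda}{40000D^2R^3}\ge\frac{3n^2\lambda}s.$$

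The probability that the event of Lemma 4 occurs for some $j$ and some pair of starts is therefore at most

$$DN^24^Mh^{-kq/4}\le DN^22^{-n^2\lambda/s}\le Z^32^{-\lambda}<1/6.$$

Suppose that $\mathcal G$ holds and none of these events occurs. We prove by induction on $j$ that no union of two $j$-runs has a $j$-chain of length $k$.

For $j=0$, the union spans a space of dimension at most $2T_0<k$, so the claim holds.

Let $j\ge1$. A union $X$ of two $j$-runs is a union of $2R$ runs of level $j-1$. Each difference of points of $X$ can be assigned to an unordered pair of these shorter runs, with repetition allowed. There are $R(2R+1)\le3R^2$ such pairs. If $X$ had a $(j-1)$-chain of length $K=3R^2k$, then $k$ of its members would be assigned to one pair. This would contradict the induction hypothesis. So $X$ has no such chain. Since the event of Lemma 4 does not occur, $X$ has no $j$-chain of length $k$.

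The whole execution is a $D$-run, and the lemma follows. □

### 4.4 The main theorem

It remains to show that solving the equations $F^{(l)}(x)=0$ produces a $D$-chain.

**Theorem 2** *There is an absolute constant $s_0$ with the following property. Let $\lambda=\log(1/\varepsilon)$, and suppose that*

$$s_0\le s\le\min\{n,\lambda\},\qquad\max\{n,B\}\le2^{\sqrt\lambda},\qquad M\le\frac{n^2\lambda}s.$$

*Let $\mathcal C\subset\mathbb R^n$ be a closed convex set containing the unit ball. Suppose that a randomized $(M,B,T)$-method finds an $\varepsilon$-solution with probability at least $2/3$ for every $F$ satisfying (A1), (A2) and (10). Then*

$$T\ge s^{(\log s)/300}.$$

*Proof* Suppose that $T$ is smaller. By (7), $N/n\ge R^{D-2}/(400D)$. The logarithm of the right-hand side is $(1/200-o(1))(\log s)^2$ as $s\to\infty$. Hence $nT\le N$ when $s_0$ is large.

Let $J$ be the set of indices $l$ for which the method finds an $\varepsilon$-solution for $F^{(l)}$. This set depends only on the seed and the values of $\Phi$ on $\mathcal X$. By Lemma 2 and averaging, we can fix a seed such that $\mathbb E[\,|J|\mid\mathcal G\,]\ge2n/3$. Then

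$$\mathbb P(\mathcal G\text{ and }|J|\ge n/2)\ge\tfrac12\cdot\tfrac13=\tfrac16. \tag{17}$$

Run this deterministic method on $F^{(1)},\dots,F^{(n)}$ in succession, resetting its state each time. Pad the execution to $N$ steps with evaluations at $0$. Since the counter is free, the result is one deterministic $(M,B,N)$-method applied to $\Phi$. We show that it produces a $D$-chain of length $k$ on the event in (17), which contradicts Lemma 5.

For each $l\in J$, some trial point $z_l$ satisfies $\|\Phi(z_l)-e_l/2\|\le1/16$. By (11),

$$\tfrac{15}{16}\|z_l\|_H^2\le z_l^\top\Phi(z_l)\le\tfrac9{16}\|z_l\|_H,$$

so $\|z_l\|_H\le1$. Let $P$ be the orthogonal projector onto $\bigcap_j\ker A_j$. This subspace has codimension at most $Dm\le n/4$. Since $PH=P$, inequality (9) gives

$$\|Pz_l-Pe_l/2\|\le\|\Phi(z_l)-e_l/2\|+\sigma\|G(z_l)\|\le1/8. \tag{18}$$

Let $Y$ be any subspace of dimension less than $k$. Let $P'$ be the orthogonal projector onto the orthogonal complement of $PY$ in the range of $P$. Then $I-P'$ has rank at most $n/4+k\le3n/8$, and so

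$$\sum_{l\in J}\|P'e_l\|^2\ge|J|-\frac{3n}8\ge\frac{|J|}4.$$

Thus $\|P'e_l\|\ge1/2$ for some $l\in J$. Since $P'P=P'$ and $P'$ vanishes on $Y$, it follows from (18) that

$$\operatorname{dist}(z_l,Y)\ge\|P'z_l\|\ge\tfrac14-\tfrac18>h^{-3/2}\|z_l\|_H.$$

Start from $Y=\{0\}$ and add such a vector $z_l$ to $Y$ a total of $k$ times. The chosen differences $z_l-0$ form a $D$-chain of length $k$. This completes the proof. □

**Remark 2** The hard equations are easy once the right matrix is available. By (9), the mapping

$$x\mapsto x-LH^{-1}F^{(l)}(x)=H^{-1}\big(e_l/2-\sigma G(x)\big)$$

contracts by the factor $1/16$ in $\|\cdot\|_H$. So one fixed symmetric positive definite preconditioner gives fast global linear convergence.

## 5 Applications in limited-memory methods and fixed-point problems

In this section, $\mathcal C=\mathbb R^n$, and a method is required to succeed with probability at least $2/3$. Constants may depend on the fixed parameters in each statement.

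**Corollary 1** *Fix $\theta\in(0,1]$ and $p\ge0$. Consider a family of methods, indexed by $n$ and $\varepsilon$, that finds an $\varepsilon$-solution under (A1)–(A2). Suppose that $B$ is bounded by a polynomial in $n$ and $\lambda$, and that*

$$M=O(n^2\lambda^{1-\theta})\qquad\text{or}\qquad M=O(n^{2-\theta}\lambda^p).$$

*Then $T$ is not bounded by any polynomial in $n$ and $\lambda$.*

*Proof* In the first case, take $n=\lceil\lambda\rceil$ and let $s$ be a small constant multiple of $\lambda^\theta$. In the second case, take $n=\lceil\lambda^{(p+1)/\theta}\rceil$ and $s=\lambda$. For large $\lambda$, Theorem 2 gives $T\ge\lambda^{\Omega(\log\lambda)}$, while $n$ is polynomial in $\lambda$. □

In both cases, $M=O(n^2\lambda)$ suffices for a polynomial bound, by Theorem 1. Thus neither the exponent of $n$ nor that of $\lambda$ in this storage bound can be lowered.

**Corollary 2** *Fix $\theta\in(0,1]$, and let $n=\lceil\lambda\rceil$ be large. Suppose that a method keeps $O(n^{1-\theta})$ vectors of length $n$, and no more than a proportional amount of other data, between evaluations. Suppose that its stored numbers and trial points use a binary floating-point format with $O(\lambda)$ bits, at most $\sqrt\lambda-1$ of which form the exponent. Then it needs $n^{\Omega(\log n)}$ evaluations in the worst case to find an $\varepsilon$-solution under (A1)–(A2).*

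*Proof* We have $M=O(n^{2-\theta}\lambda)$, and $B\le2^{\sqrt\lambda}$ by Remark 1. Apply Theorem 2 with $s$ a small constant multiple of $n^\theta$. □

In such arithmetic, Corollary 2 covers the method of [5] and every variant of it that keeps a fixed number of vectors. It also covers limited-memory BFGS, Anderson acceleration and Jacobian-free Newton–Krylov methods with windows of length $O(n^{1-\theta})$.

**Corollary 3** *Under the parameter restrictions of Theorem 2, an $(M,B,T)$-method needs $T\ge s^{(\log s)/300}$ to find a point with $\|x-\Psi(x)\|\le\varepsilon$ for every Euclidean $(1-7\varepsilon)$-contraction $\Psi:\mathbb R^n\to\mathbb R^n$ whose fixed point lies in the unit ball.*

*Proof* If $F$ satisfies (10), then $\Psi=I-F$ satisfies

$$\|\Psi(x)-\Psi(x')\|^2\le(1-15\varepsilon)\|x-x'\|^2\le(1-7\varepsilon)^2\|x-x'\|^2.$$

An evaluation of $F$ provides an evaluation of $\Psi$, so Theorem 2 applies. □

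## 6 Conclusions

For finite-precision methods on Lipschitz monotone equations, a polynomial evaluation bound requires nearly the storage of a full matrix at working precision. In the range (6), saving a factor $s$ of this storage forces $s^{\Omega(\log s)}$ evaluations, even on strongly monotone equations that one fixed preconditioner solves rapidly. No choice of search direction avoids this cost. The result is a worst-case statement at high accuracy, and it is compatible with the good performance of projection methods on standard test problems.

Two questions remain open. The first is whether low storage can achieve a quasi-polynomial bound on all Lipschitz monotone equations, or whether it can force a power of $1/\varepsilon$ in dimension polynomial in $\log(1/\varepsilon)$. The second is whether a superpolynomial bound holds for gradients of convex functions. Our perturbation has independent coordinates, which a gradient field does not permit.
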